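# Separable Non-negative Matrix Factorization in Input-Sparsity Time with Near-Optimal Noise Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable non-negative matrix factorization asks for $k$ rows of a matrix $A$, called anchors, that generate all other rows. The standard robust algorithms take time at least $k\cdot\mathrm{nnz}(A)$, and faster ones need further assumptions on the data. We give a randomized algorithm that runs in time $\tilde O(\mathrm{nnz}(A)+k^\omega)$ for linearly independent anchors, whatever their condition number. Let $\delta$ be the noise per row divided by the least singular value of the anchor matrix. The algorithm recovers all but $O(\delta^2k)$ anchors with error of optimal order. In particular it recovers every anchor when $\delta$ is a small multiple of $k^{-1/2}$, which improves by a factor of order $k$ the noise level proved for ellipsoid-preconditioned successive projection. We also prove that, in our noise model, the count $\delta^2k$ is optimal up to a factor $k^{o(1)}$ among algorithms that evaluate $k^{o(1)}$ inner products per row.

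## 1 Introduction

Non-negative Matrix Factorization (NMF) writes a data matrix $A\in\mathbb R^{m\times n}$ approximately as $HW$, with non-negative factors of small inner dimension $k$. It is a basic tool in topic modeling and hyperspectral imaging, and it is NP-hard [Vav09].

The *separability assumption* [DS03] requires every row of $W$ to occur among the rows of $A$. These rows are the *anchors*. After normalization they are the vertices of a simplex containing the data, and they can be found in polynomial time even under noise [AGKM12]. For very large matrices, the questions are how fast this can be done and how much noise a fast algorithm can bear.

### 1.1 Related work

Write $\varepsilon$ for the noise per row, $\sigma$ for the least singular value of $W$, and $\kappa$ for the largest anchor norm divided by $\sigma$.

Linear programming methods [AGKM12, BRRT12, GL14] allow linearly dependent anchors, and their noise conditions are not comparable with ours. They solve $m$ linear programs, or one with $m^2$ variables.

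The Successive Projection Algorithm (SPA) [GV14] scans the matrix once per anchor. Preconditioning it with a minimum-volume ellipsoid improves its error [GV15], and both error bounds are tight [BG24]. Mizutani introduced a related ellipsoid method [Miz14]. He also analyzed preconditioned SPA when the spectral norm of the whole noise matrix is $O(\sigma/\sqrt k)$ [Miz16], which is stronger than a bound on each row. Bakshi et al. [BBKWZ21] learn a latent simplex in input-sparsity time, assuming a spectral gap and many points near every vertex.

Random projection methods [ZBT13, DS14] need every anchor to have a large normal cone. Du et al. [DLLDT18] gave a quantum version. Chen, Li, Sun, Yuan and Zhang [CLSYZ19], our starting point, gave a classical version that takes time $\mathrm{poly}(k,\mathrm{cond}(A),\log mn)$ once $A$ is stored in a sampling data structure. They leave two questions open: improving the dependence on $k$, and tolerating noise.

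Their analysis assumes a gap between the two largest probabilities of each sampled distribution, and some such assumption is needed. Place the anchors $(1,0)$ and $(0,1)$ at random positions among equally many copies of $(2/3,1/3)$ and $(1/3,2/3)$. The condition number is constant, but $\Omega(m)$ samples and queries are needed to meet an anchor. For general inputs we therefore aim at the time it takes just to build their data structure, which is nearly linear in $\mathrm{nnz}(A)$.

We reach this time, up to an additive $k^\omega$, in the presence of noise (Theorem 1). The table omits constant factors.

| Algorithm | Time | Noise allowing recovery of all anchors | Error |
|---|---|---|---|
| SPA [GV14] | $k\cdot\mathrm{nnz}(A)$ | $\sigma/(\sqrt k\,\kappa^2)$ | $\kappa^2\varepsilon$ |
| Ellipsoid and SPA, $n=k$ [GV15] | an SDP, then SPA | $\sigma/k^{3/2}$ | $\kappa\varepsilon$ |
| This paper | $\tilde O(\mathrm{nnz}(A)+k^\omega)$ | $\sigma/\sqrt k$ | $\kappa\varepsilon$ |

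At larger noise, our algorithm loses only an $O(\varepsilon^2/\sigma^2)$ fraction of the anchors. It also allows mixed rows to carry extra noise of order $\sigma$. Theorem 2 gives a nearly matching lower bound in this model.

### 1.2 Organization

Section 2 fixes the model and the tools. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

The rows of $A,H,W,N$ are $a_i,h_i,w_j,\nu_i$, written as column vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We assume that $A$ has no zero row or column, and write $\mathrm{nnz}(A)$ for its number of non-zero entries.

Time is the number of arithmetic operations on reals, and $\omega>2$ is any admissible exponent of matrix multiplication. The notation $\tilde O$ hides powers of $\log(mn)$. "With high probability" (w.h.p.) means with failure probability at most any prescribed inverse polynomial in $mn$.

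### 2.2 Noise Model

Let $c>0$ be a small absolute constant, fixed in Section 3.1.

**Definition 1.** A matrix $A=HW+N$ is *$(\varepsilon,\sigma)$-separable* with $k$ anchors if the following hold.

- $H\ge0$, its row sums are at most 1, and every standard basis vector of $\mathbb R^k$ is a row of $H$. The corresponding rows of $A$ are called *pure*.
- $W\in\mathbb R^{k\times n}$ satisfies $\sigma_k(W)\ge\sigma>0$.
- For every $i$,
$$\|\nu_i\|\le\varepsilon+c\sigma\,(1-\max_jh_{ij}).\tag{1}$$

We put $\delta=\varepsilon/\sigma$ and $\kappa=\max_j\|w_j\|/\sigma$.

The usual model of [GV14] is the special case $\|\nu_i\|\le\varepsilon$. The second term in (1) also covers non-linear mixing, such as $\nu_i=\sum_{j<l}h_{ij}h_{il}b_{jl}$ with $\|b_{jl}\|\le c\sigma$. Duplicates and near-duplicates of anchors are allowed, and an anchor may occur only once. Our algorithm does not use the signs of the entries of $W$.

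### 2.3 Sketching Tools

**Lemma 1 (Sparse embedding [Coh16]).** There is a random $\Pi\in\mathbb R^{n\times d}$, with $d=\tilde O(k)$ and $\tilde O(1)$ non-zeros per row, with the following property. For any fixed subspace of dimension at most $k$, w.h.p. all its vectors satisfy $\frac12\|v\|\le\|\Pi^Tv\|\le\frac32\|v\|$.

**Lemma 2 (Row sampling [CLMMPS15]).** Let $B$ have $d$ columns and let $\tau>0$ be a constant. In time $\tilde O(\mathrm{nnz}(B)+d^\omega)$ one can find a matrix $\tilde B$ of $\tilde O(d)$ rescaled rows of $B$ such that w.h.p.
$$B^TB\preceq\tilde B^T\tilde B\preceq(1+\tau)B^TB.$$
The procedure, repeated halving, reads $\tilde O(d)$ rows in full and multiplies each other row by $\tilde O(1)$ vectors.

If $M=\tilde B^T\tilde B$ is invertible, then $v^TM^{-1}v=\|\tilde BM^{-1}v\|^2$. Multiply $\tilde BM^{-1}$ on the left by a Johnson–Lindenstrauss matrix with $\tilde O(1)$ rows, and apply the product to every $a_i$. This gives short vectors from which all lengths and pairwise distances of rows, in the norm defined by $M^{-1}$, can be read up to a factor $1+\tau$.

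The next lemma is a standard combination of CountSketch [CCF02] with bit testing [CM03].

**Lemma 3 (Large inner products).** Let $A\in\mathbb R^{m\times d}$ and $f_1,\dots,f_q\in\mathbb R^d$. Suppose that $\sum_b\langle f_b,a_i\rangle^2\le\Lambda$ for all $i$, where $\Lambda=\tilde O(1)$. In time $\tilde O(\mathrm{nnz}(A)+m+qd)$ one can list, w.h.p., all pairs $(b,i)$ with $\langle f_b,a_i\rangle\ge1/2$, together with their exact values.

*Proof.* Let $\ell$ be the bit length of $q$. Hash the indices $b$ independently into $\lceil100\Lambda\ell\rceil$ buckets, and give each a random sign. For every bucket and bit position, form the signed sum of those $f_b$ in the bucket whose index has that bit set. Multiply $A$ by these $\tilde O(1)$ vectors.

Fix a pair $(b,i)$ that must be listed. In each of the $\ell$ measurements of $a_i$ for the bucket of $b$, the other indices contribute a term with second moment at most $1/(100\ell)$. With probability at least $0.84$, all these terms are below $1/4$ in absolute value. Comparing the absolute values of the measurements with $1/4$ then spells out $b$.

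Repeat $O(\log mn)$ times. Every row receives $\tilde O(1)$ candidate indices, and each is evaluated exactly in time $O(\mathrm{nnz}(a_i))$. ∎

## 3 Batched Anchor Search Algorithm

### 3.1 Description of Algorithm

Maximizing a linear function over the rows finds one anchor and costs one scan of $A$. We want to maximize about $k$ functions at that cost. Lemma 3 allows this if each row responds strongly to only a few of them. We obtain such functions, called *probes*, by sampling rows according to the weights of an approximate minimum-volume ellipsoid.

One ellipsoid may expose only a constant fraction of the anchors. We therefore give large weight to the rows already found, so that the next ellipsoid concentrates on the missing anchors.

Under noise, some probes return mixtures. A local test limits the total impurity of the accepted rows, and all old rows are probed again in every round, so mistakes do not accumulate. The test is related to the robust loners of [AGKM12], and the re-examination to the clean-up phase of [AGH+13].

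Fix $\eta=10^{-6}$, $\xi=\eta^4$ and $c=\xi/3$. Apply Lemma 1 to the row space of $W$ and to the line spanned by each $\nu_i$. After replacing $A$ by $(2/\sigma)A\Pi$ and $\delta$ by $3\varepsilon/\sigma$, we have an instance in $\mathbb R^d$ with the same $H$ and
$$\sigma_k(W)\ge1,\qquad\|\nu_i\|\le\delta+\xi(1-h_{ij})\quad\text{for all }i,j.\tag{2}$$

**Algorithm 1: Batched Anchor Search**

**Input:** an $(\varepsilon,\sigma)$-separable matrix $A$, and $k,\varepsilon,\sigma$.

**Output:** a set $R$ of row indices.

Normalize as in (2) and set $R=\emptyset$. If $\delta>\xi$, return $R$. Otherwise perform the following round $\lceil\log_2k\rceil+1$ times, and return $R$.

1. For $u\in\mathbb R^m_{\ge0}$ let
$$M(u)=\eta I+\frac1\eta\sum_{p\in R}a_pa_p^T+\sum_iu_ia_ia_i^T.$$
Compute the weights $u$ of Lemma 4 below. By Lemma 2, compute $M$ with $M(u)\preceq M\preceq(1+\eta^2)M(u)$.
2. Write $\|v\|_*=(v^TM^{-1}v)^{1/2}$. Prepare distance estimates with $\|a_i-a_p\|_*\le\Delta(i,p)\le2\|a_i-a_p\|_*$.
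3. Take as probes the vectors $a_p/\eta$ for $p\in R$. Also take each $a_i$ independently with probability $\min(1,\lambda u_i)$, where $\lambda=\Theta(\log mn)$.
4. For each probe $v$ let $\varphi_v(y)=v^TM^{-1}y$. By Lemma 3, list the rows with $\varphi_v(a_i)\ge1/2$.
5. For each probe with a non-empty list, let $p$ be a row maximizing $\varphi_v$. *Accept* $p$ if $\varphi_v(a_p)\ge3/4$ and every row $i$ in the list satisfies
$$\Delta(i,p)\le6\big(\varphi_v(a_p)-\varphi_v(a_i)\big)+30\delta/\eta.\tag{3}$$
6. Replace $R$ by a maximal set of accepted rows whose pairwise estimates $\Delta$ exceed $\eta^2$.

### 3.2 Analysis

**Theorem 1 (Main Result).** There is an absolute constant $C$ such that the following holds. On an $(\varepsilon,\sigma)$-separable matrix with $\delta=\varepsilon/\sigma$, Algorithm 1 runs in time
$$\tilde O(\mathrm{nnz}(A)+k^\omega).$$
With probability at least $1-1/(mn)$ it returns at most $k$ rows, and for all but at most $C\delta^2k$ anchors $j$, some returned row $i$ satisfies
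$$h_{ij}\ge1-C\delta\qquad\text{and}\qquad\|a_i-w_j\|\le C\kappa\varepsilon.$$
In particular, every anchor is recovered if $\delta<(Ck)^{-1/2}$, and recovery is exact if $\varepsilon=0$.

The error $\kappa\varepsilon$ is of optimal order for any algorithm. For $L\ge\sigma$ and $\delta\le1$, consider the rows $(L,0,L)$, $(-L,0,L)$, $(0,\sigma,L)$ and $(\delta L,\sigma,L)$. Either of the last two can be the third anchor, with noise at most $\delta\sigma$ and least singular value $\Theta(\sigma)$. These two rows are $\delta L=\Theta(\kappa\varepsilon)$ apart.

#### Correctness

We work under (2) with $\delta\le\xi$, so every noise vector has norm at most $2\xi$. For now, assume that all randomized subroutines succeed.

Let $g_1,\dots,g_k$ be the columns of the pseudoinverse of $W$. Then $\|g_j\|\le1$, $\langle g_j,w_l\rangle=\mathbf 1[j=l]$, and
$$\sum_j\big(\langle g_j,a_i\rangle-h_{ij}\big)^2\le\|\nu_i\|^2.\tag{4}$$

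In the analysis, the rows $p\in R$ carry distinct *labels* $\pi(p)\in[k]$. The *defect* of $p$ is $D_p=1-h_{p,\pi(p)}$. We call $R$ *$x$-accurate* if
$$|R|\ge k-x\qquad\text{and}\qquad\sum_{p\in R}D_p^2\le\eta^4x.$$
The empty set is $k$-accurate. In Lemmas 4–7 we consider one round that starts from an $x$-accurate set, where
$$x\ge x_0:=\max(1,\eta^{-9}\delta^2k),$$
and we show that the round halves $x$.

A row $p\in R$ *covers* the anchor $\pi(p)$ if $D_p\le\eta$. Let $U$ be the set of uncovered anchors and let $r=|U|$. Then $r\le x+\eta^2x\le2x$.

The first lemma uses the fixed-point iteration and averaging argument of [CCLY19]; see [SYYZ22] for a fast implementation. What we need in addition is that the total weight is close to $r$ rather than $k$.

**Lemma 4.** In time $\tilde O(\mathrm{nnz}(A)+k^\omega)$ one can compute $u\ge0$ such that
$$\sum_iu_i\le(1+6\eta)r+\eta\qquad\text{and}\qquad a_i^TM(u)^{-1}a_i\le1+\eta\ \text{ for all }i.$$

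*Proof.* Put $\ell_i(u)=a_i^TM(u)^{-1}a_i$. Start from $u_i^1=\eta/m$ and set $u_i^{t+1}=u_i^t\tilde\ell_i$, where $\ell_i(u^t)\le\tilde\ell_i\le(1+\eta)\ell_i(u^t)$ is obtained as in Section 2.3. Return the average $u$ of $u^1,\dots,u^T$, with $T=\lceil2\eta^{-1}\ln(2m/\eta)\rceil$.

For $a_i\ne0$, the function $1/\ell_i(u)=\min\{y^TM(u)y:\langle y,a_i\rangle=1\}$ is concave and positive, so $\ln\ell_i$ is convex. Also $u_i^{T+1}\le2$, because $u_i^T\ell_i(u^T)\le1$. Hence
$$\ln\ell_i(u)\le\frac1T\sum_{t=1}^T\ln\ell_i(u^t)\le\frac1T\ln\frac{u_i^{T+1}}{u_i^1}\le\frac\eta2,$$
which gives the second claim.

For the first claim let $M_0=M(0)$. Let $|v|_U$ be the distance from $v$ to $\mathrm{span}\{w_j:j\in U\}$ in the norm defined by $M_0^{-1}$, and put $\beta=\max_j|w_j|_U$. If $\beta>0$, the maximum is attained at an anchor $j$ covered by some row $p$. We have
$$h_{pj}w_j=a_p-\sum_{l\ne j}h_{pl}w_l-\nu_p,\qquad|a_p|_U\le\sqrt\eta,\qquad|\nu_p|_U\le2\xi/\sqrt\eta.$$
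Thus $(1-2\eta)\beta\le\sqrt\eta+2\xi/\sqrt\eta$. It follows that every row satisfies $|a_i|_U\le\beta+2\xi/\sqrt\eta\le2\sqrt\eta$.

For any weights $u'\ge0$, the sum $\sum_iu_i'\ell_i(u')$ equals $\sum\rho/(1+\rho)$, taken over the eigenvalues $\rho$ of $M_0^{-1/2}(\sum_iu'_ia_ia_i^T)M_0^{-1/2}$. The largest $r$ eigenvalues contribute at most $r$. The remaining eigenvalues sum to at most the trace of the compression to any subspace of codimension $r$, hence to at most $\sum_iu'_i|a_i|_U^2$. Therefore
$$\sum_iu_i^{t+1}\le(1+\eta)\Big(r+4\eta\sum_iu_i^t\Big).$$
By induction, the claimed bound holds for every iterate, and so for their average. ∎

In particular, $\sum_iu_i\le r+13\eta x\le3x$. We also have
$$\|\nu_i\|_*\le\|\nu_i\|/\sqrt\eta,\qquad\|w_j\|_*^2\le1+2\eta,\qquad\|a_p\|_*^2\le\eta\ \ (p\in R),\tag{5}$$
where the middle bound comes from a pure row. Every probe has $\|v\|_*\le\eta^{-1/2}$, so
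$$|\varphi_v(\nu_i)|\le\|\nu_i\|/\eta.\tag{6}$$
Put $J_j=g_j^TMg_j$. By Cauchy–Schwarz, $|\langle g_j,y\rangle|\le\sqrt{J_j}\,\|y\|_*$. Taking $y=w_j$ shows that $J_j\ge1-2\eta$.

Next we show that most anchors are singled out by some probe.

**Lemma 5.** W.h.p. the anchors can be divided into *good* and *bad* ones so that:

- (a) at most $x/2$ anchors are bad, and $\sum_{j\text{ bad}}J_j\le2x/\eta$;
- (b) every good $j$ has $J_j\le2/\eta$, and some probe $v$ satisfies $|\varphi_v(w_l)-\mathbf 1[l=j]|\le0.05$ for all $l$.

*Proof.* Define $\mu_j=\sum_iu_ih_{ij}$, $q_j=\sum_iu_ih_{ij}^2$, and
$$\psi_j=\frac1\eta\sum_{\substack{p\in R\\p\text{ does not cover }j}}\langle g_j,a_p\rangle^2+\sum_iu_i\big|\langle g_j,a_i\rangle^2-h_{ij}^2\big|.$$

**Bounding $\sum_j\psi_j$.** If $p$ covers its label, then (2) and (4) give $\sum_{j\ne\pi(p)}\langle g_j,a_p\rangle^2\le3D_p^2+4\delta^2$. Otherwise $\sum_j\langle g_j,a_p\rangle^2\le2\le2D_p^2/\eta^2$. For every row, (4) also gives $\sum_j|\langle g_j,a_i\rangle^2-h_{ij}^2|\le5\xi$. Consequently,
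$$\sum_j\psi_j\le\frac{2\eta^2x+4\delta^2k}{\eta}+15\xi x\le4\eta x.$$

**Choosing the good anchors.** Let $\theta_j=\langle g_j,a_p\rangle$ if $p$ covers $j$, and let $\theta_j=0$ for $j\in U$. The definition of $M$ gives
$$J_j\le(1+\eta^2)\big(\eta+\psi_j+q_j+\theta_j^2/\eta\big).\tag{7}$$
For $j\in U$, this and $J_j\ge1-2\eta$ imply $q_j+\psi_j\ge1-4\eta$. Set
$$y_j=\mu_j+2\psi_j-(1-4\eta)\mathbf 1[j\in U].$$
For $j\in U$ we have $y_j\ge(\mu_j-q_j)+\psi_j\ge0$ and $q_j+\psi_j\le1+y_j$. For covered $j$ we have $y_j\ge q_j+\psi_j\ge0$. Moreover,
$$\sum_jy_j\le(r+13\eta x)+8\eta x-(1-4\eta)r\le29\eta x.$$
Call $j$ good if $y_j\le60\eta$. Then at most $x/2$ anchors are bad. By (7), every anchor has $J_j\le1.1/\eta+2y_j$. This proves (a) and the first part of (b).

**Finding a probe.** We have $\varphi_v(w_l)-\mathbf 1[l=j]=(v-Mg_j)^TM^{-1}w_l$. By (5), it suffices to find a probe with $\|v-Mg_j\|_*\le0.04$.

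Let $j\in U$ be good. By (5) and (7),
$$\|w_j-Mg_j\|_*^2=\|w_j\|_*^2-2+J_j\le64\eta.$$
We have $q_j\ge1-64\eta$, and the rows with $h_{ij}<0.99$ contribute at most $100(\mu_j-q_j)\le6000\eta$ to $q_j$. So the rows with $h_{ij}\ge0.99$ have total weight at least $1/2$. With probability at least $1-e^{-\lambda/2}$, one of them is a probe. Such a row has $\|a_i-w_j\|_*\le0.03$ by (5), and $0.03+8\sqrt\eta\le0.04$.

Now let $j$ be good and covered by $p$, and take $v=a_p/\eta$. Since $|1-\theta_j|\le\eta+2\xi$, (5) and (7) give
$$\|v-Mg_j\|_*^2\le\frac1\eta-\frac{2\theta_j}\eta+J_j\le\frac{(1-\theta_j)^2}{\eta}+64\eta\le66\eta<0.04^2.\qquad∎$$

A row accepted for the probe $v$ receives as its label an index $j$ maximizing $\varphi_v(w_j)$. If a row is accepted several times, its label in the new set $R$ comes from any one of these probes.

**Lemma 6.** The test in step 5 has the following properties.

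- (a) If $p$ is accepted with label $j$ and defect $D$, then
$$\|a_p-w_j\|_*\le\frac{43(\delta+\xi D)}\eta,\qquad D\le\frac{44\sqrt{J_j}\,(\delta+\xi D)}\eta.$$
- (b) For every good $j$, some row is accepted with label $j$.

*Proof.* Write $\varphi=\varphi_v$ and $G_i=\varphi(a_p)-\varphi(a_i)$.

(a) Since $\varphi(a_p)\ge3/4$, (6) shows that $\varphi(w_j)>0$. Hence $\varphi(a_p)\le\varphi(w_j)+(\delta+\xi D)/\eta$. A pure row $i$ of anchor $j$ has $\varphi(a_i)\ge\varphi(w_j)-\delta/\eta$. So $G_i\le(2\delta+\xi D)/\eta<1/4$, and row $i$ is in the list. Now (3) and $\|a_i-w_j\|_*\le\delta/\eta$ give the first inequality. The second follows from
$$D=\langle g_j,w_j-a_p\rangle+\langle g_j,\nu_p\rangle\le\sqrt{J_j}\,\|a_p-w_j\|_*+\delta+\xi D.$$

(b) Take the probe from Lemma 5(b). Its label is $j$, and its maximizer satisfies $\varphi(a_p)\ge\varphi(w_j)-\delta/\eta\ge3/4$. For any row $i$ put $t_i=1-h_{ij}$. By (2) and (6),
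$$\varphi(a_i)\le\varphi(w_j)-0.9t_i+(\delta+\xi t_i)/\eta\le\varphi(w_j)-0.8t_i+\delta/\eta.$$
Thus $t_i\le1.25G_i+2.5\delta/\eta$. By (5),
$$\|a_i-w_j\|_*\le2.1t_i+\delta/\eta\le3G_i+7\delta/\eta.$$
Apply this to both $i$ and $p$, noting that $G_p=0$. We get $\Delta(i,p)\le6G_i+28\delta/\eta$, so (3) holds. ∎

**Lemma 7.** The new set $R$ has distinct labels and is $(x/2)$-accurate. Every good anchor is the label of a row in it with defect at most $\delta/\eta^2$.

*Proof.* By Lemma 6(a), every accepted row lies within $86\xi/\eta\le\eta^2/4$ of the anchor that labels it, in the norm $\|\cdot\|_*$. Two rows with the same label therefore have $\Delta\le\eta^2$, and step 6 keeps at most one of them.

Let $j$ be good, and let $p$ be accepted with label $j$. By maximality, some kept row $p'$ has $\|a_p-a_{p'}\|_*\le\eta^2$. If its label $j'$ differed from $j$, we would have
$$1=\langle g_j,w_j-w_{j'}\rangle\le\sqrt{2/\eta}\cdot1.5\eta^2<1.$$
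So every good anchor is a label, and $|R|\ge k-x/2$.

For a row with a good label, Lemma 6(a) gives $D\le63\eta^{-3/2}(\delta+\xi D)$. Hence $D\le126\eta^{-3/2}\delta\le\delta/\eta^2$. For a row with a bad label $j$, it gives $D\le88\xi\sqrt{J_j}/\eta$. By Lemma 5(a),
$$\sum_{p\in R}D_p^2\le\frac{k\delta^2}{\eta^4}+\frac{88^2\xi^2}{\eta^2}\cdot\frac{2x}\eta\le(1+2\cdot88^2)\,\eta^5x\le\frac{\eta^4x}2.\qquad∎$$

*Proof of the guarantee in Theorem 1.* If $\delta>\xi$ after normalization, then $\eta^{-9}\delta^2k>k$ and there is nothing to prove.

Otherwise, note that an $x$-accurate set is also $x'$-accurate for every $x'\ge x$. By Lemma 7, $R$ is $x_0$-accurate after $\lceil\log_2k\rceil$ rounds. In the last round at most $x_0/2$ anchors are bad. This number is zero if $x_0=1$, and it is at most $\eta^{-9}\delta^2k$ in every case.

Every other anchor $j$ has a returned row $i$ with $t:=1-h_{ij}\le\delta/\eta^2$. Normalization changed $\delta$ by a factor 3 and left $H$ unchanged. In the original coordinates,
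$$\|a_i-w_j\|\le2t\kappa\sigma+\varepsilon+c\sigma t=O(\kappa\varepsilon).$$
Finally, $|R|\le k$ because the labels are distinct. ∎

#### Complexity and Success Probability

The embedding multiplies $\mathrm{nnz}(A)$ by $\tilde O(1)$ and gives $d=\tilde O(k)$. Steps 1 and 2 use Lemma 2 and the Johnson–Lindenstrauss estimates $O(\log m)$ times.

Since $|R|\le k$ and $\sum_iu_i\le2k$, there are w.h.p. $\tilde O(k)$ probes. All vectors $M^{-1}v$ are therefore computed in time $\tilde O(k^\omega)$.

It remains to check the hypothesis of Lemma 3. For the sampled probes, the matrices $M^{-1/2}a_ia_i^TM^{-1/2}$ have norm at most 2, and their sum has expectation at most $\lambda I$. By the matrix Chernoff bound [Tro12], this sum has norm $O(\lambda)$ w.h.p. The probes coming from $R$ satisfy $\sum_vvv^T\preceq M/\eta$. Hence, for every row,
$$\sum_v\varphi_v(a_i)^2\le O(\lambda)\,\|a_i\|_*^2=O(\log mn).$$
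So step 4 takes time $\tilde O(\mathrm{nnz}(A)+k^2)$ and produces $\tilde O(m)$ pairs. Step 5 takes time $\tilde O(m)$, and step 6 takes time $\tilde O(k^2)$.

There are $O(\log k)$ rounds, which gives the stated running time. Each subroutine uses fresh randomness, so a union bound gives total failure probability at most $1/(mn)$. We stop the algorithm if it exceeds the time bound. This completes the proof of Theorem 1. ∎

## 4 A Nearly Matching Lower Bound

An *inner-product query* names a row $i$ and a vector $\beta$, both chosen adaptively, and returns $\langle\beta,a_i\rangle$. SPA and random projection methods make at least $mk$ such queries. Algorithm 1 makes $\tilde O(m+k^2)$, since it reads $\tilde O(k)$ embedded rows in full and applies $\tilde O(1)$ vectors to each other row. At this cost, its loss of anchors is essentially unavoidable.

**Theorem 2.** Fix $\gamma\in(0,1/4)$ and an integer $a\ge2$. Let $k$ be large, let $m=k^a$, and let $\delta\le1$ satisfy $r:=\lfloor\delta^2k^{1-3\gamma}\rfloor\ge1$. Consider a randomized algorithm that makes at most $mk^{\gamma/7}/200$ inner-product queries and returns at most $k$ rows. There is a non-negative $(\varepsilon,\sigma)$-separable matrix, with $m$ rows, $k$ anchors and $\varepsilon/\sigma=\delta$, on which the following happens with probability at least $0.8$: at least $r/2$ anchors have coefficient zero in every returned row.

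We hide $r$ Gaussian anchors among sparse mixtures that look Gaussian under few queries. Put
$$K=\lfloor(k-r)/2\rfloor,\qquad d=\lceil k^{1-\gamma}\rceil,\qquad s=\lceil k^\gamma\rceil,\qquad t=\lfloor k^{\gamma/7}\rfloor.$$
We use the standard fact [DS01] that the singular values of a $p\times q$ standard Gaussian matrix, with $p\ge q$, lie within $\sqrt q+\tau$ of $\sqrt p$, except with probability $2e^{-\tau^2/2}$.

Apply this to a $K\times d$ Gaussian matrix $\Gamma$, and with $\tau=2\sqrt{d\ln K}$ to all its $d\times d$ submatrices. It follows that we can fix $\Gamma$ so that the rows $f_1,\dots,f_K$ of $\Gamma(\Gamma^T\Gamma)^{-1/2}$ satisfy
$$\sum_jf_jf_j^T=I,\qquad\sum_{j\in S}\langle\beta,f_j\rangle^2\le\mu:=O\Big(\frac{d\log k}K\Big)\tag{8}$$
for all unit vectors $\beta$ and all sets $S$ with $|S|\le d$.

A *decoy* is a random vector $y=\sqrt{K/s}\,\sum_jb_j\zeta_jf_j$. Here the $b_j$ are Bernoulli with mean $s/K$, the $\zeta_j$ are standard Gaussian, and all are independent.

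**Lemma 8.** For any adaptive strategy making $t$ inner-product queries to one vector, the answers on a decoy and on a vector drawn from $N(0,I_d)$ are at total variation distance $o(1)$.

*Proof.* Given $b$, a decoy is Gaussian with covariance $\Sigma_b=(K/s)\sum_jb_jf_jf_j^T$. Fix a unit vector $\beta$. By (8), the $d$ largest numbers $\langle\beta,f_j\rangle^2$ sum to at most $\mu$, and each of the others is at most $\mu/d$. Bounding the first group in expectation and the second by its variance gives
$$\mathbb E\,|\beta^T\Sigma_b\beta-1|\le2\mu+\sqrt{\frac{\mu K}{ds}}=\tilde O(k^{-\gamma/2}).$$
By polarization, every fixed $Q$ with $t$ orthonormal columns satisfies $\mathbb E\|Q^T\Sigma_bQ-I\|=\tilde O(t^2k^{-\gamma/2})$.

We may assume that the strategy is deterministic and that its queries are orthonormal. The answer vector $\alpha\in\mathbb R^t$ then determines the query matrix $Q=Q(\alpha)$. On a standard Gaussian input, $\alpha\sim N(0,I_t)$. On an input from $N(0,\Sigma_b)$, the chain rule shows that the density at $\alpha$ is that of $N(0,Q^T\Sigma_bQ)$, wherever this matrix is invertible.

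Let $E=Q^T\Sigma_bQ-I$. If $\|E\|\le1/2$, the logarithm of the ratio of the two densities is at most $\|E\|(t+\|\alpha\|^2)$ in absolute value. Draw $\alpha\sim N(0,I_t)$ independently of $b$. Since $t^3k^{-\gamma/2}\le k^{-\gamma/14}$, the ratio tends to 1 in probability. So the total variation distance, averaged over $b$, tends to 0. ∎

*Proof of Theorem 2.* **The input.** Work in $\mathbb R^d\oplus\mathbb R^{2K}\oplus\mathbb R^r$, and denote the standard basis of the middle block by $e_{j,\pm}$. Let $Z$ be an $r\times d$ standard Gaussian matrix with rows $z_l$. The input consists of the following rows:

- the $2K$ rows $(\pm Lf_j,e_{j,\pm},0)$, where $L=2\sqrt{sK}$;
- the $r$ *hidden* rows $(z_l,0,0)$;
- independent decoy rows $(y,0,0)$, up to a total of $m$ rows.

The hidden rows and the decoys are shuffled uniformly. If $k-r$ is odd, one further anchor and its pure row are placed in a new coordinate.

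**It is valid with probability $1-o(1)$.** Let $Z^+=Z^T(ZZ^T)^{-1}$ and $\theta_j=L(Z^+)^Tf_j\in\mathbb R^r$. Take as anchors the hidden rows and the vectors $w_{j,\pm}=(\pm Lf_j,e_{j,\pm},\mp\theta_j)$.

With probability $1-o(1)$ we have $ZZ^T\succeq(d/2)I$, and $\|Zf_j\|=\tilde O(\sqrt r)\|f_j\|$ for all $j$. Since $\|f_j\|^2\le\mu$ by (8),
$$\|\theta_j\|=\tilde O\big(\sqrt{sr/d}\big)=\tilde O(\delta k^{-\gamma/2})\le\delta/2.$$
The vectors $(0,e_{j,\pm},0)$ and $(Z^+e_l,0,e_l)$ are the columns of a right inverse of $W$ of norm at most $\sqrt2$. So we may take $\sigma=1/2$ and $\varepsilon=\delta/2$, and the pure rows satisfy (1).

Except with probability $me^{-\Omega(s)}$, every decoy has $\sum_jb_j|\zeta_j|\le2s$ and $\sum_jb_j\zeta_j^2\le2s$. Give it the coefficient $b_j|\zeta_j|/(2s)$ on $w_{j,\mathrm{sgn}\,\zeta_j}$, and spread the remaining mass evenly over all $w_{j,\pm}$. The resulting vector $h$ sums to 1, reproduces the first block exactly, and has $\|h\|=O(s^{-1/2})$. The noise is at most $\varepsilon+\|h\|$, while $1-\max_jh_j\ge1/2$. Thus (1) holds for large $k$. Each hidden anchor has coefficient zero in every row except its own.

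To make $A$ and $W$ non-negative, append a large constant coordinate and rotate that axis onto the all-ones direction. The rows of $H$ sum to 1, so the factorization and the noise norms are preserved. The least singular value does not decrease, and the query model is unaffected.

**Hidden rows are missed.** Fix one hidden row, at position $i^*$, and replace it by a fresh decoy. Given the modified matrix and the positions of the other hidden rows, $i^*$ is uniform among at least $m-k$ positions. The algorithm makes at most $mt/100$ queries. So the probability that it returns $i^*$, or queries it more than $t$ times, is at most $0.01+o(1)$.

Now fix $i^*$, all other rows and the coins of the algorithm. The event above is then determined by the first $t$ answers from row $i^*$. By Lemma 8, its probability is also at most $0.01+o(1)$ on the original input.

By Markov's inequality, at least half of the hidden rows are missed with probability at least $0.98-o(1)$. Averaging over the valid inputs proves the theorem. ∎

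## 5 Conclusion

Linearly independent anchors can be found in nearly the time needed to read the matrix and perform linear algebra in dimension $k$. The running time does not depend on the condition number, and no gap assumption is needed. At relative noise $\delta$ the algorithm loses $O(\delta^2k)$ anchors and recovers the rest with error of optimal order. Theorem 2 shows that both this count and the threshold $k^{-1/2}$ for full recovery are optimal, up to factors $k^{o(1)}$, for algorithms making $k^{o(1)}$ inner-product queries per row.

Several questions remain. Our constants are very large, we count arithmetic operations rather than bit operations, and the algorithm needs the bounds $\varepsilon$ and $\sigma$ as input. The lower bound uses the second term of (1), so a better threshold may be possible when every row has noise at most $\varepsilon$.
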